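# Duality in Multiobjective Optimization with Nonconvex Set Constraints: Zero Gap and Attainment

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend the Wolfe, Mond-Weir and mixed duals of Cambini and Carosi to vector programs whose set constraint is closed but need not be convex. The new duals use finitely many linearization points. Under generalized concavity assumptions and compactness of one level set, they have no duality gap, and no constraint qualification is required. If moreover the constraint functions are pseudoconcave, a weakly efficient value is attained by the dual if and only if a finite maximum principle holds. For compact sets, Lipschitz data and Hölder calm problems, we find the sharp exponent in the number of points needed to reach a given gap.

**Keywords:** Vector Optimization, Duality, Maximum Principle Conditions, Constraint Qualifications, Nonconvex Set Constraints.

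**Mathematics Subject Classification (2020)** 90C29, 90C46, 90C26

## 1. Introduction

Multiobjective models often contain requirements, such as integrality, sparsity or a choice among alternative regimes, which are best described by a set constraint $x\in X$. For vector programs with such a constraint, together with cone and equality constraints, Cambini and Carosi (2002) introduced four duals $D_1,\dots,D_4$, ranging from the Wolfe type to the Mond-Weir type. Their weak duality theorem holds for every $X$. Their strong duality theorem (Theorem 3.3 there) requires a convex $X$ with nonempty interior and a constraint qualification.

These restrictions have been relaxed in other settings. Egudo, Weir and Mond (1992) obtain multiobjective duality without a constraint qualification, but their approach, like the facial reduction of Borwein and Wolkowicz (1981), relies on a convex feasible region. Sequential conditions (see Tuyen, Xiao and Son (2019)) need no qualification, but give only approximate stationarity. Peng et al (2026) allow an arbitrary $X$ in scalar problems and characterize strong duality by calmness. Their dual requires the global optimization of a sharp augmented Lagrangian over $X$.

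Two papers are closest to ours. Baes, Oertel and Weismantel (2016) treat scalar mixed-integer convex programs under a Slater-type condition. Basu et al (2017) give optimality certificates, of size at most the Helly number, for a scalar convex function on a general set; functional constraints and their multipliers do not appear there. From these papers we take the idea of covering $X$ by several gradient half-spaces. We also use the classical fact that exterior penalties produce dual feasible points (Fiacco and McCormick (1968)), and we treat the dual value as a variable, as in Jahn (1983).

In this paper we study what becomes of strong duality when the convexity of $X$, its interior and the constraint qualification are all dropped. We define duals $D_j^k$ with $k$ linearization points. We assume that $X$ is closed and that one level set is compact. We keep the generalized concavity assumptions of Cambini and Carosi, except that for $j=4$ we ask more of the objective (componentwise pseudoconcavity suffices for the Pareto cone). Under these assumptions we prove the following.

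- There is no duality gap. For compact $X\subset\mathbb R^n$, $n\ge2$, Lipschitz data and calmness of order $\tau$, a gap $\varepsilon$ is reached with $O(\varepsilon^{-(n-1)/(2\tau)})$ points, and this exponent is sharp (Theorem 3.2).
- A weakly efficient value is attained by the dual if a maximum principle with finitely many multipliers holds at the corresponding solutions. For pseudoconcave constraints this is also necessary (Theorem 3.3).
- For sets with finite facet number, such as mixed-integer sets and finite unions of closed convex sets, this principle is equivalent to a condition on tangent directions, which follows from a local error bound (Theorem 2.1 and Proposition 2.1).
- Attainment holds for all data, with no qualification, exactly when $X$ is discrete (Corollary 3.2).

For convex $X$ we recover the theorem of Cambini and Carosi under its own hypotheses (Corollary 3.3). We end with examples showing the role of each added assumption.

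## 2. Definitions and preliminary results

**Definition 2.1 (Primal Problem)**
$$P:\quad C\text{-}\max f(x),\qquad x\in S_P=\{x\in X:\ g(x)\in V,\ h(x)=0\}.$$
Here $A\subseteq\mathbb R^n$ is open and convex and $X\subseteq A$ is nonempty. The maps $f:A\to\mathbb R^s$, $g:A\to\mathbb R^m$, $h:A\to\mathbb R^p$ are Fréchet differentiable (Note 1). The cones $C\subset\mathbb R^s$ and $V\subset\mathbb R^m$ are closed, convex, pointed and solid, with positive polars $C^+$ and $V^+$.

We call $X$ *closed* if it is relatively closed in $A$. We write $T_X(x)$ for the Bouligand tangent cone, $\mathrm{Co}$ for the convex hull, $\mathbb B$ for the closed unit ball, and $t^\pm=\max\{\pm t,0\}$. Let
$$Z_P=\{z\in\mathbb R^s:\ f(x)\notin z+\mathrm{Int}(C)\ \ \forall x\in S_P\}.$$
A point $x_0\in S_P$ is *weak $C$-maximal* if $f(x_0)\in Z_P$. It is *$C$-maximal* if no $x\in S_P$ has $f(x)\in f(x_0)+(C\setminus\{0\})$.

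Fix $c\in\mathrm{Int}(C)$ and $v\in \mathrm{Int}(V)$. The sets $B_C=\{b\in C^+: b^Tc=1\}$ and $B_V=\{\beta\in V^+:\beta^Tv=1\}$ are compact and convex. Fix also a compact set $E$ with $\mathrm{Co}(E)=B_C$, and put
$$\psi_z(x)=\min_{b\in B_C}b^T(f(x)-z),\qquad \gamma(x)=\min_{\beta\in B_V}\beta^Tg(x),\qquad \nu(x)=\gamma(x)^-+\|h(x)\|.$$
Then $\psi_z(x)\ge0$ means $f(x)\in z+C$, and $\psi_z(x)>0$ means $f(x)\in z+\mathrm{Int}(C)$. The minimizers defining $\psi_z(x)$ form the convex hull of
$$E(x,z)=\{e\in E:\ e^T(f(x)-z)=\psi_z(x)\}.$$
With $Y=A\cap\mathrm{Cl}(\mathrm{Co}(X))$, define the level sets
$$W(z)=\{x\in Y:\ g(x)\in V,\ h(x)=0,\ f(x)\in z+C\},\qquad M(z)=X\cap W(z).$$
For $w=(u,\alpha)$, with $u\in A$ and $\alpha=(\alpha_f,\alpha_g,\alpha_h)\in C^+\times V^+\times\mathbb R^p$, let
$$G(w)=\alpha_f^TJ_f(u)+\alpha_g^TJ_g(u)+\alpha_h^TJ_h(u),\qquad \ell_w(y)=G(w)(y-u).$$

We use two standard facts, in which $\Delta$ is a nonempty compact convex set.

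**(F1)** (Danskin's formula.) Let $\theta(x)=\min_{b\in\Delta}b^TF(x)$ with $F$ differentiable, and let $\Delta(x)$ be the set of minimizers. As $t\downarrow0$ and $d'\to d$, the quotient $(\theta(x+td')-\theta(x))/t$ tends to $\theta'(x;d)=\min_{b\in\Delta(x)}b^TJ_F(x)d$.

**(F2)** (Minimax theorem.) Let $q(b,y)$ be affine in each variable. If $\min_{b\in\Delta}q(b,y)\le0$ for all $y$ in a convex set, then a single $b\in\Delta$ satisfies $q(b,y)\le0$ for all such $y$.

**Definition 2.2** The *facet number* $\kappa(X)$ of a closed set $X$ is the least $k\ge1$ with this property: for every nonempty compact convex $K\subset A\setminus X$, the set $X$ is covered by at most $k$ closed half-spaces disjoint from $K$. If there is no such $k$, then $\kappa(X)=\infty$.

This is a variant of the parameter studied by Averkov (2013) and by Conforti and Di Summa (2016). By separation, $\kappa(X)\le r$ for a union of $r$ closed convex sets. For the points of $\mathbb Z^d\times\mathbb R^{n-d}$ in a closed convex set the known bound is $2^d$ (see Basu et al (2017)).

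**Lemma 2.1** *Let $X$ be closed.*

*i) If $K\subset A\setminus X$ is nonempty, compact and convex, then $X$ is covered by finitely many closed half-spaces disjoint from $K$.*

*ii) Let $\kappa(X)<\infty$, and let $U\subset A\setminus X$ be the union of an increasing sequence of nonempty compact convex sets. Then $X$ is covered by at most $\kappa(X)$ half-spaces $\{y:a_l^Ty\le b_l\}$, with $\|a_l\|=1$, such that $a_l^Ty\ge b_l$ on $U$.*

*Proof.* i) The open set $A\setminus X$ contains a polytope having $K$ in its interior. Take the outer half-spaces of its facets.

ii) Cover $X$ by half-spaces $\{y:a_{l,i}^Ty\le b_{l,i}\}$, $l=1,\dots,\kappa(X)$, with $\|a_{l,i}\|=1$, which miss the $i$-th set of the sequence. They all miss a fixed point, so the $b_{l,i}$ are bounded above. Along a subsequence, $a_{l,i}\to a_l$ and $b_{l,i}\to b_l\in[-\infty,\infty)$, and then $a_l^Ty\ge b_l$ on $U$. For each $y\in X$ some index $l$ satisfies $a_{l,i}^Ty\le b_{l,i}$ infinitely often, so $a_l^Ty\le b_l$. Discard the indices with $b_l=-\infty$. ∎

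For $x\in W(z)$ consider the closed convex set of multipliers
$$\Gamma(x,z)=\{\alpha\in B_C\times V^+\times\mathbb R^p:\ \alpha_f^T(f(x)-z)=0,\ \alpha_g^Tg(x)=0\}.$$
If $z\in Z_P$ and $x\in M(z)$, then $\psi_z(x)=0$, so $\Gamma(x,z)\ne\emptyset$.

**Definition 2.3** Let $z\in Z_P$ and $x\in M(z)$.

- The *finite maximum principle* $(MP)$ holds at $x$ if there are $\alpha^1,\dots,\alpha^r\in\Gamma(x,z)$ with $\min_iG(x,\alpha^i)(y-x)\le0$ for all $y\in X$ near $x$.
- Condition $(Q)$ holds at $x$ if there is a bounded set $\Gamma_0\subseteq\Gamma(x,z)$ such that for each $d\in T_X(x)$ some $\alpha\in\Gamma_0$ satisfies $G(x,\alpha)d\le0$.

Clearly $(MP)$ implies $(Q)$. The next theorem gives the converse. It uses no concavity.

**Theorem 2.1** *Let $z\in Z_P$, and suppose that $(Q)$ holds at $x\in M(z)$.*

*i) If $X$ is convex, some $\alpha\in\Gamma(x,z)$ satisfies $G(x,\alpha)(y-x)\le0$ for all $y\in\mathrm{Cl}(X)$.*

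*ii) If $X$ is closed and $\kappa(X)<\infty$, then $(MP)$ holds at $x$ with $r\le\kappa(X)$.*

*Proof.* We may assume that $x=0$ and that $\Gamma_0$ is compact and convex. The set $\mathcal G=\{G(0,\alpha)^T:\alpha\in\Gamma_0\}$ is then compact and convex, and $\sigma(d)=\min_{q\in\mathcal G}q^Td$ is nonpositive on $T_X(0)$.

i) Since $\mathrm{Cl}(X)\subseteq T_X(0)$, this follows from (F2).

ii) The case $0\in\mathcal G$ is trivial. Let $0\notin\mathcal G$, so that $\sigma(d)>0$ for some $d$. The sets
$$\Lambda_i=\{d:\ \sigma(d)\ge\|d\|/i\},\qquad i=1,2,\dots$$
are increasing closed convex cones which meet $T_X(0)$ only at $0$. Hence there are $r_i>0$ with $X\cap\Lambda_i\cap r_i\mathbb B=\{0\}$.

Starting from $K_0=\{0\}$, we construct compact convex sets $K_i\subset A\cap\Lambda_i$ with $K_i\cap X=\{0\}$. Put
$$K_i=K_{i-1}+(\Lambda_i\cap\delta_i\mathbb B)\subset\Lambda_i .$$
The set $\{y\in X:\|y\|\ge r_i\}$ is closed in $A$ and misses $K_{i-1}$. For small $\delta_i>0$ it also misses $K_i$, and $K_i\subset A$. By the choice of $r_i$ we get $K_i\cap X=\{0\}$.

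The set $U=\bigcup_iK_i\setminus\{0\}$ misses $X$. It is the increasing union of the compact convex sets $\{y\in K_i:\sigma(y)\ge1/i\}$, which are nonempty for large $i$. If $\sigma(d)>0$, then $td\in U$ for all small $t>0$.

Take $a_l,b_l$ from Lemma 2.1 ii). Since $0\in\mathrm{Cl}(U)$, every $b_l\le0$. Thus near $0$ the set $X$ is covered by the half-spaces with $b_l=0$. For these, $a_l^Td\ge0$ whenever $\sigma(d)>0$, and hence, taking closures, whenever $\sigma(d)\ge0$. The cone generated by $\mathcal G$ is closed, because $\mathcal G$ is compact and $0\notin\mathcal G$. By the bipolar theorem each such $a_l$ is a positive multiple of an element of $\mathcal G$. This is $(MP)$. ∎

A local error bound is a constraint qualification in this setting.

**Proposition 2.1** *Let $z\in Z_P$ and $x\in M(z)$. If $\mathrm{dist}(y,S_P)\le\rho\,\nu(y)$ for some $\rho>0$ and all $y\in X$ near $x$, then $(Q)$ holds at $x$.*

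*Proof.* The function $-\nu$ is the minimum of $\alpha_g^Tg+\alpha_h^Th$ over $\Delta=\mathrm{Co}(B_V\cup\{0\})\times\mathbb B$, so (F1) applies to it. Let $d\in T_X(x)$, and take $x+t_id_i\in X$ with $t_i\downarrow0$ and $d_i\to d$. Choose $x+t_id_i'\in S_P$ with
$$\|d_i'-d_i\|\le\rho\,\nu(x+t_id_i)/t_i+t_i .$$
A subsequence of $(d_i')$ converges to some $d'$ with $\|d'-d\|\le\rho\,\nu'(x;d)$. Since $\psi_z\le0=\psi_z(x)$ on $S_P$, we have $\psi_z'(x;d')\le0$. If $\mu$ is a Lipschitz constant of $\psi_z'(x;\cdot)$, then
$$\psi_z'(x;d)-\mu\rho\,\nu'(x;d)\le0 .$$
By (F1), this is $(Q)$ with $\Gamma_0=\mathrm{Co}(E(x,z))\times\mu\rho\,\Delta(x)$. ∎

When no qualification holds, exact multipliers can still be found at nearby points.

**Lemma 2.2** *Let $W(z)$ be nonempty and compact, let $\theta$ be as in (F1), and let $\delta>0$. There are $u\in Y$ with $\mathrm{dist}(u,W(z))<\delta$, $b\in\Delta(u)$ and $\alpha\in C^+\times V^+\times\mathbb R^p$ such that:*

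*a) $[b^TJ_F(u)+G(u,\alpha)](y-u)\le0$ for all $y\in Y$;*

*b) $\alpha_f$ is a nonnegative combination of elements of $E(u,z)$, and $\alpha_f=0$ unless $\psi_z(u)<0$;*

*c) $\alpha_g^Tg(u)<0$ if $\alpha_g\ne0$, and $\alpha_h^Th(u)<0$ if $\alpha_h\ne0$.*

*Proof.* Decrease $\delta$ so that $W(z)+\delta\mathbb B\subset A$. Then $N=Y\cap(W(z)+\delta\mathbb B)$ is compact. The continuous function $\pi=(\psi_z^-)^2+(\gamma^-)^2+\|h\|^2$ vanishes on $N$ exactly at the points of $W(z)$. It is therefore bounded away from zero on the points of $N$ at distance $\delta$ from $W(z)$. So for large $\rho$ a maximizer $u$ of $\theta-\rho\pi$ on $N$ is at distance less than $\delta$, and it is a local maximizer on the convex set $Y$. Hence, for all $d\in Y-u$,
$$\theta'(u;d)+2\rho\,\psi_z(u)^-\psi_z'(u;d)+2\rho\,\gamma(u)^-\gamma'(u;d)-2\rho\,h(u)^TJ_h(u)d\le0 .$$
By (F1) and (F2), a) holds with some $b\in\Delta(u)$ and
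$$\alpha=2\rho\,\big(\psi_z(u)^-b',\ \gamma(u)^-\beta,\ -h(u)\big),$$
where $b'\in\mathrm{Co}(E(u,z))$, $\beta\in B_V$ and $\beta^Tg(u)=\gamma(u)$. Properties b) and c) follow from this formula. ∎

## 3. Duality

### 3.1 Dual problems

For $w=(u,\alpha)$ with $\alpha_f\ne0$, write $r_g=\alpha_g^Tg(u)$ and $r_h=\alpha_h^Th(u)$. We use the following objectives and sign conditions.

| $j$ | $L_j(w)$ | sign conditions |
|---|---|---|
| 1 | $f(u)+c\,(r_g+r_h)/(\alpha_f^Tc)$ | none |
| 2 | $f(u)+c\,r_h/(\alpha_f^Tc)$ | $r_g\le0$ |
| 3 | $f(u)+c\,r_g/(\alpha_f^Tc)$ | $r_h\le0$ |
| 4 | $f(u)$ | $r_g\le0,\ r_h\le0$ |

Problem $D_j$ of Cambini and Carosi minimizes $L_j(w)$ subject to $\ell_w\le0$ on $\mathrm{Cl}(X)$ and to these sign conditions, with $r_h=0$ in place of $r_h\le0$.

**Definition 3.1** A pair $w=(u,\alpha)$ is a *$j$-cut at $z\in\mathbb R^s$* in either of the following cases.

- (*Optimality cut*) $\alpha_f\ne0$, the sign conditions of row $j$ hold, and $\alpha_f=\sum_l\lambda_le_l$ with $\lambda_l>0$, $e_l\in E$ and $e_l^TL_j(w)\le e_l^Tz$.
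- (*Feasibility cut*) $\alpha_f=0$, $G(w)\ne0$, and condition c) of Lemma 2.2 holds.

Cuts $w_1,\dots,w_k$ *cover* a set if $\min_i\ell_{w_i}\le0$ on it.

**Definition 3.2 (Dual Problems)** For $j\in\{1,2,3,4\}$ and $k\ge1$,
$$D_j^k:\quad C\text{-}\min z,\qquad w_1,\dots,w_k\ \text{are $j$-cuts at $z$ which cover } X .$$
Repeated cuts are allowed. We denote by $Z_j^k$ the set of feasible values $z$, and put $Z_j^\infty=\bigcup_kZ_j^k$.

Three observations follow directly from the definitions.

- If $w$ is feasible for $D_j$, then $L_j(w)\in Z_j^1$.
- Every $4$-cut at $z$ is a $j$-cut at $z$, so $Z_4^k\subseteq Z_j^k$.
- If $x\in W(z)$ and $\alpha\in\Gamma(x,z)$, then $(x,\alpha)$ is a $4$-cut at $z$.

The classes of functions used next are recalled in the Appendix.

**Definition 3.3** Property $(GC_j^*)$ is given by row $j$ below.

| $j$ | $f$ | $g$ | $h$ |
|---|---|---|---|
| 1 | $C$-concave | $V$-concave | affine |
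| 2 | $C$-concave | polarly $V$-quasiconcave | affine |
| 3 | $C$-concave | $V$-concave | polarly quasiaffine |
| 4 | $e^Tf$ pseudoconcave for all $e\in E$ | polarly $V$-quasiconcave | polarly quasiaffine |

Property $(PC)$ holds if $\beta^Tg$ is pseudoconcave for all $\beta\in V^+$ and $\beta^Th$ is pseudoconcave for all $\beta\in\mathbb R^p$.

For $j\le3$, $(GC_j^*)$ is the property $(GC_j)$ of Cambini and Carosi. Their $(GC_4)$ only asks $f$ to be $(\mathrm{Int}(C),\mathrm{Int}(C))$-pseudoconcave (Note 2). Each $(GC_j^*)$ implies $(GC_4^*)$, which makes every $W(z)$ convex. Also, $(GC_1^*)$ implies $(PC)$.

### 3.2 Weak Duality

Nothing is assumed on $X$ in this subsection.

**Lemma 3.1** *Assume $(GC_j^*)$. Let $w=(u,\alpha)$ be a $j$-cut at $z$, and let $x\in A$ satisfy $g(x)\in V$, $h(x)=0$ and $f(x)\in z+C$.*

*i) We have $\ell_w(x)\ge0$. The inequality is strict if $f(x)\in z+\mathrm{Int}(C)$ or if $w$ is a feasibility cut.*

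*ii) If $(PC)$ holds, $x\in W(z)$ and $\ell_w(x)=0$, then $\ell_w$ is a positive multiple of $\ell_{(x,\alpha')}$ for some $\alpha'\in\Gamma(x,z)$.*

*Proof.* We split $\alpha_f^Tf+\alpha_g^Tg+\alpha_h^Th$ into *pieces* $\phi_l$. For a feasibility cut the pieces are $\alpha_g^Tg$ and $\alpha_h^Th$. For an optimality cut they are:

- the whole sum, if $j=1$;
- $\alpha_f^Tf+\alpha_h^Th$ and $\alpha_g^Tg$, if $j=2$;
- $\alpha_f^Tf+\alpha_g^Tg$ and $\alpha_h^Th$, if $j=3$;
- the functions $\lambda_le_l^Tf$, together with $\alpha_g^Tg$ and $\alpha_h^Th$, if $j=4$.

All pieces are quasiconcave, and those involving $f$ are pseudoconcave. Let $\zeta_l$ be the number obtained from $\phi_l$ by substituting $z,0,0$ for $f,g,h$. The assumptions on $x$ and $w$ give
$$\phi_l(x)\ge\zeta_l\ge\phi_l(u),\qquad \ell_w(x)=\sum_l\nabla\phi_l(u)^T(x-u).\tag{3.1}$$

i) By quasiconcavity every term of the sum is nonnegative. If $f(x)\in z+\mathrm{Int}(C)$, a piece involving $f$ has $\phi_l(x)>\zeta_l$, so its term is positive. In a feasibility cut some piece has $\nabla\phi_l(u)\ne0$, and that piece satisfies $\phi_l(u)<0=\zeta_l$. Its term is positive by Lemma A.1 i).

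ii) By i), $w$ is an optimality cut and every term in (3.1) vanishes. All pieces are now pseudoconcave. Lemma A.1 ii) gives $\phi_l(x)=\zeta_l=\phi_l(u)$ and $\nabla\phi_l(u)=t_l\nabla\phi_l(x)$ with $t_l>0$.

Multiply the multipliers in each $\phi_l$ by $t_l$ and collect them into $\alpha'$. Then $\alpha_f'\ne0$ and $G(x,\alpha')=G(w)$. Since $\ell_w(x)=0$, it follows that $\ell_{(x,\alpha')}=\ell_w$. Moreover
$$\alpha_f'^T(f(x)-z)+\alpha_g'^Tg(x)=\sum_lt_l(\phi_l(x)-\zeta_l)=0 .$$
Both terms on the left are nonnegative, so both vanish. Hence $\alpha'/(\alpha_f'^Tc)\in\Gamma(x,z)$. ∎

**Theorem 3.1** *If $(GC_j^*)$ holds, then $Z_j^\infty\subseteq Z_P$. In particular, if $x_0\in S_P$ and $f(x_0)\in Z_j^k$, then $x_0$ is weak $C$-maximal for $P$ and $f(x_0)$ is a weak $C$-minimal value of $D_j^k$.*

*Proof.* If $x\in S_P$ and $f(x)\in z+\mathrm{Int}(C)$, then by Lemma 3.1 i) no $j$-cut at $z$ covers $x$. Thus $z\notin Z_j^\infty$. For the second statement, $f(x_0)\in Z_P$, and no element of $Z_P$ lies in $f(x_0)-\mathrm{Int}(C)$. ∎

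### 3.3 Strong Duality

We say that $z$ has a *compact level* if $W(z-tc)$ is nonempty and compact for some $t\ge0$. For $z=f(x_0)$ with $x_0\in S_P$, it is enough that $W(z)$ be compact. If $X$ is compact and $S_P\neq\emptyset$, every $z$ has a compact level.

**Lemma 3.2** *Assume $(GC_4^*)$, and let $z$ have a compact level.*

*i) If $W(z)=\emptyset$, a single $4$-cut at $z$ covers $Y$.*

*ii) Let $W(z)\ne\emptyset$, and let $H$ be a closed half-space which meets $Y$ and misses $W(z)$. Then some $4$-cut $w$ at $z$ covers $H\cap Y$ and satisfies $\ell_w>0$ on $W(z)$.*

*Proof.* Let $z_0=z-tc$ be such that $W(z_0)$ is nonempty and compact. Its closed subset $W(z)$ is compact too.

i) We have $\psi_z<0$ on $W(z_0)$, hence on a $\delta$-neighbourhood of it. Apply Lemma 2.2 at $z_0$ with $\theta=\psi_z$. Since $e^Tc=1$ on $E$, we have $E(u,z_0)=E(u,z)$. So $b+\alpha_f$ is a nonzero nonnegative combination of vectors $e\in E$ with $e^T(f(u)-z)=\psi_z(u)<0$. By c), $(u,(b+\alpha_f,\alpha_g,\alpha_h))$ is a $4$-cut at $z$, and by a) it covers $Y$.

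ii) Write $H=\{y:a^Ty\ge a_0\}$. Apply Lemma 2.2 at $z$ with $\theta(x)=a^Tx$ and $\delta=\mathrm{dist}(H,W(z))>0$. Then $a^Tu<a_0$, and for $w=(u,\alpha)$ property a) gives
$$\ell_w(y)\le-a^T(y-u)<0\qquad\forall y\in H\cap Y .$$
In particular $G(w)\ne0$. By b) and c), $w$ is a $4$-cut at $z$, and each piece with a nonzero multiplier has $\phi_l(u)<\zeta_l$. One of these pieces has $\nabla\phi_l(u)\ne0$. By (3.1) and Lemma A.1 i), $\ell_w>0$ on $W(z)$. ∎

Our first main result needs no constraint qualification.

**Theorem 3.2** *Let $X$ be closed, assume $(GC_j^*)$, and let $z\in Z_P$ have a compact level.*

*i) For every $\varepsilon>0$ we have $z+\varepsilon c\in Z_j^k$ for some finite $k\le\kappa(X)$.*

*ii) Suppose also that $n\ge2$, that $X$ is compact, that $f,g,h$ are locally Lipschitz, and that for some $\rho>0$ and $\tau\in(0,1]$ the calmness estimate*
$$\psi_z(y)\le\rho\,\nu(y)^\tau\qquad\forall y\in X\tag{3.2}$$
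*holds (Note 3). Then there is $\mu_0$ such that $z+\varepsilon c\in Z_j^k$ whenever $0<\varepsilon\le1$ and $k\ge\mu_0\,\varepsilon^{-(n-1)/(2\tau)}$.*

*iii) For every $n\ge2$, $\tau\in(0,1]$ and $j$, statement ii) becomes false if $(n-1)/(2\tau)$ is replaced by a smaller number.*

*Proof.* The vector $z'=z+\varepsilon c$ has a compact level. The set $W(z')$ is compact and convex, and it misses $X$ because $z\in Z_P$. If it is empty, Lemma 3.2 i) gives $z'\in Z_4^1$. Assume that it is not. By Lemma 3.2 ii), $z'\in Z_4^k\subseteq Z_j^k$ as soon as $X$ is covered by $k$ closed half-spaces which miss $W(z')$.

i) Such half-spaces exist by Lemma 2.1 i) and Definition 2.2.

ii) Let $\mu\ge1$ be a Lipschitz constant of $\psi_z$ and $\nu$ on the compact set $Y=\mathrm{Co}(X)$, and put $\mu_1=\rho\mu^\tau+\mu$. Let $x\in W(z')$ and $y\in X$ be at distance $t\le1$. Since $\nu(x)=0$,
$$\varepsilon\le\psi_z(x)\le\psi_z(y)+\mu t\le\rho(\mu t)^\tau+\mu t\le\mu_1t^\tau .$$
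Hence $\mathrm{dist}(W(z'),X)\ge\delta:=(\varepsilon/\mu_1)^{1/\tau}$.

We now use the theorem of Dudley (1974): for $0<\eta\le1$, a convex body $K\subset\mathbb R^n$ of diameter at most $R$ lies in a polytope which is contained in $K+\eta\mathbb B$ and has at most $\mu_2\,\eta^{-(n-1)/2}$ facets, where $\mu_2$ depends only on $n$ and $R$. Take $K=W(z')+(\delta/3)\mathbb B$ and $\eta=\delta/3$. The polytope misses $X$ and has $W(z')$ in its interior. The outer half-spaces of its facets give the required cover.

iii) Let $C=V=\mathbb R_+$, $c=v=1$, $h=0$ and $A=\{x:\|x\|<3\}$. For an even integer $N\ge2$ put
$$g(x)=1-\|x\|^2,\qquad f(x)=g(x)+\eta x_1^N,$$
$$X=\{y:\ 1\le\|y\|\le2,\ \ \eta y_1^N\le(\|y\|^2-1)^\tau\},$$
where $\eta>0$ is so small that $f$ is concave on $A$. Then $S_P=\{y:\|y\|=1,\ y_1=0\}$, and all the assumptions of ii) hold with $z=0$ and $\rho=1$.

For small $\varepsilon>0$ let
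$$r=(2\varepsilon/\eta)^{1/N},\qquad \delta=(2\cdot4^N\varepsilon)^{1/\tau},\qquad \Sigma=\{\omega:\|\omega\|=1,\ r\le\omega_1\le2r\}.$$
We have $(1+\delta)\Sigma\subset X$, because $\eta(4r)^N=\delta^\tau$. Let $\omega,\omega'\in\Sigma$ be at distance at least $3\sqrt\delta$, and let $x$ be the midpoint of $(1+\delta)\omega$ and $(1+\delta)\omega'$. Then
$$\|x\|^2\le(1+\delta)^2(1-9\delta/4)<1,\qquad x_1\ge r .$$
So $g(x)>0$ and $f(x)>\varepsilon$. By Lemma 3.1 i), no cut at $\varepsilon$ covers both $(1+\delta)\omega$ and $(1+\delta)\omega'$.

The area of $\Sigma$ is at least a constant times $r$. Hence a maximal $3\sqrt\delta$-separated subset of $\Sigma$ has at least a constant times $r\delta^{-(n-1)/2}$ points. Thus $\varepsilon\in Z_j^k$ forces
$$k\ge\mu_3\,\varepsilon^{\frac1N-\frac{n-1}{2\tau}},$$
with $\mu_3>0$ independent of $\varepsilon$. Since $N$ is arbitrary, the claim follows. ∎

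A converse duality result follows.

**Corollary 3.1** *Let $X$ be closed and $S_P\ne\emptyset$. Assume $(GC_j^*)$, and suppose that every $W(z)$ is compact. If $\kappa(X)\le k\le\infty$, then $\mathrm{Cl}(Z_j^k)=Z_P$. Moreover, for every weak $C$-minimal element $z$ of $Z_j^k$ there is a weak $C$-maximal point $x$ of $P$ with $f(x)-z\in C\setminus\mathrm{Int}(C)$.*

*Proof.* Every $z$ has a compact level and $Z_P$ is closed, so the equality follows from Theorems 3.1 and 3.2.

Let $z$ be weak $C$-minimal. The compact sets $M(z-\varepsilon c)$ decrease to $M(z)$ as $\varepsilon\downarrow0$. If $M(z)$ were empty, one of them would be empty. Then $z-\varepsilon c\in Z_P$, and hence $z-(\varepsilon/2)c\in Z_j^k$, a contradiction. Since $z\in Z_P$, any $x\in M(z)$ has the stated properties. ∎

Our second main result describes when the gap is closed by a dual solution.

**Theorem 3.3** *Let $X$ be closed and assume $(GC_j^*)$. Let $x_0$ be weak $C$-maximal for $P$, put $z=f(x_0)$, and suppose that $W(z)$ is compact. Consider the statements:*

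*a) $(Q)$ holds at every point of $M(z)$;*

*b) $(MP)$ holds at every point of $M(z)$;*

*c) for some finite $k$, problem $D_j^k$ has a weak $C$-minimal solution with value $f(x_0)$.*

*Then:*

*i) b) implies c), and under $(PC)$ they are equivalent;*

*ii) if $\kappa(X)<\infty$, then a) and b) are equivalent, and they imply c) with $k=(n+1)\kappa(X)$;*

*iii) in ii) one can take $k=\kappa(X)$ if $(PC)$ holds or if $M(z)=\{x_0\}$.*

*Proof.* Write $W=W(z)$ and $M=M(z)$. By Theorem 3.1, c) just means $z\in Z_j^k$.

i) Assume b). Each $x\in M$ has an open neighbourhood whose intersection with $X$ is covered by finitely many $4$-cuts $(x,\alpha)$ with $\alpha\in\Gamma(x,z)$. Since $M$ is compact, finitely many of these neighbourhoods have a union $O\supseteq M$.

The set $X\setminus O$ is closed and misses the compact convex set $W$. By Lemma 2.1 i), applied to $X\setminus O$, and by Lemma 3.2 ii), it is covered by finitely many $4$-cuts which are positive on $W$. We thus obtain $4$-cuts $w_1,\dots,w_N$ at $z$ which cover $X$ and satisfy, for each $i$,
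$$w_i=(x_i,\alpha^i)\ \text{ with } x_i\in M,\ \alpha^i\in\Gamma(x_i,z),\qquad\text{or}\qquad \ell_{w_i}>0\ \text{ on } W.\tag{3.3}$$
This proves c).

Conversely, assume $(PC)$, let finitely many $j$-cuts at $z$ cover $X$, and let $x\in M$. By Lemma 3.1 i) each of them has $\ell_w(x)\ge0$. Those with $\ell_w(x)>0$ cover no point near $x$. So the cuts with $\ell_w(x)=0$ cover $X$ near $x$, and Lemma 3.1 ii) turns them into multipliers for $(MP)$ at $x$.

ii) The equivalence follows from Theorem 2.1. Take the cuts (3.3), and write $\ell_i=\ell_{w_i}$. The open convex set
$$\Omega=\{y\in A:\ \ell_i(y)>0,\ i=1,\dots,N\}$$
misses $X$. If $\Omega\ne\emptyset$, Lemma 2.1 ii) covers $X$ by at most $\kappa(X)$ closed half-spaces $H$, and these miss $\Omega$ because $\Omega$ is open. If $\Omega=\emptyset$, use the single set $H=\mathbb R^n$. It suffices to cover each nonempty $H\cap Y$ by $n+1$ cuts.

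If $H\cap W=\emptyset$, then $H$ is a half-space, and one cut suffices by Lemma 3.2 ii). Otherwise pick $x^*\in H\cap W$. Since $\min_i\ell_i\le0$ on $H\cap Y$, (F2) gives a convex combination
$$\ell=\sum_i\lambda_i\ell_i\le0\quad\text{on } H\cap Y .$$
By Lemma 3.1 i), $\ell_i(x^*)\ge0$ for all $i$. Hence $\ell_i(x^*)=0$ whenever $\lambda_i>0$. The affine functions vanishing at $x^*$ form a space of dimension $n$. By Carathéodory's theorem, $\ell$ is a convex combination of at most $n+1$ of the $\ell_i$. The corresponding cuts cover $H\cap Y$.

iii) We show that in the last case one cut covers $H\cap Y$. Under $(PC)$, Lemma 3.1 ii) applies at $x^*$ to each $w_i$ with $\lambda_i>0$. Since $\Gamma(x^*,z)$ is convex, $\ell$ is a positive multiple of $\ell_{(x^*,\alpha)}$ for some $\alpha\in\Gamma(x^*,z)$.

If instead $M=\{x_0\}$, then (3.3) shows that each $w_i$ with $\lambda_i>0$ has the form $(x_0,\alpha^i)$. So $\ell=\ell_{(x_0,\alpha)}$ with $\alpha=\sum_i\lambda_i\alpha^i\in\Gamma(x_0,z)$. ∎

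In particular, when $\kappa(X)<\infty$, statement c) holds if the error bound of Proposition 2.1 holds at each point of $M(z)$. We can also identify the sets for which no qualification is ever needed.

**Corollary 3.2** *Fix $j$, the cones and a closed set $X$. Statement c) holds for all $f,g,h,x_0$ satisfying the assumptions of Theorem 3.3 if and only if every point of $X$ is isolated.*

*Proof.* At an isolated point $(MP)$ holds with any element of $\Gamma(x,z)$. This proves sufficiency.

If $x_0\in X$ is not isolated, take a unit vector $d\in T_X(x_0)$ and put
$$f(x)=(d^Tx)\,c,\qquad g(x)=-\|x-x_0\|^2v,\qquad h=0 .$$
Then $(GC_j^*)$ and $(PC)$ hold, and $S_P=W(f(x_0))=\{x_0\}$. Every $\alpha\in\Gamma(x_0,f(x_0))$ gives $G(x_0,\alpha)d=1$. So $(Q)$ fails, hence $(MP)$ fails, and c) fails by Theorem 3.3 i). ∎

We now return to convex sets and to the original duals.

**Corollary 3.3** *Let $X$ be convex, let $x_0$ be weak $C$-maximal for $P$, and put $z=f(x_0)$.*

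*i) Assume $(GC_j)$. Problem $D_j$ has a weak $C$-minimal point of the form $(x_0,\alpha)$, with value $f(x_0)$, if and only if $(Q)$ holds at $x_0$.*

*ii) Assume $(GC_j^*)$, and suppose that $X$ is closed, $x_0$ is $C$-maximal and $M(z)$ is compact. For $j=3,4$, relax $r_h=0$ to $r_h\le0$ in $D_j$. Then, with no constraint qualification, $D_j$ has feasible points $w_i$ with $L_j(w_i)\to f(x_0)$.*

*Proof.* i) Under $(Q)$, Theorem 2.1 i) gives a feasible $(x_0,\alpha)$ with value $f(x_0)$. It is weak $C$-minimal by Theorem 3.1 of Cambini and Carosi (2002), which states that under $(GC_j)$ every feasible value of $D_j$ lies in $Z_P$. Conversely, a feasible $(x_0,\alpha)$ with value $f(x_0)$ has $\alpha_g^Tg(x_0)=0$. So $(Q)$ holds with $\Gamma_0=\{\alpha/(\alpha_f^Tc)\}$.

ii) Here $Y=X$, and $f=z$ on $W(z)=M(z)$. Apply Lemma 2.2 with $\theta=\psi_z$ and $\delta=1/i$, and add $b$ to $\alpha_f$. This gives feasible points $w_i=(u_i,\alpha^i)$ with $f(u_i)\to z$ and $L_j(w_i)=f(u_i)-t_ic$, where $t_i\ge0$. Since $L_j(w_i)\in Z_j^1\subseteq Z_P$, we have $z-f(u_i)+t_ic\notin\mathrm{Int}(C)$. This forces $t_i\to0$. ∎

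A constraint qualification in the sense of Cambini and Carosi supplies a multiplier with $\alpha_f\neq0$ as in Theorem 2.1 i), and so it implies $(Q)$. Thus the elementary part i) contains their strong duality theorem.

## 4. Final remarks

The four families are ordered as the original duals are. All the cuts constructed in Theorems 3.2 and 3.3 are of Mond-Weir type, so they serve for every $j$. The following examples explain the changes made to the duals and the assumptions added. Unless stated otherwise, $A=\mathbb R^n$, $C=V=\mathbb R_+$, $g=1$ and $h=0$.

*Several cuts.* For $X=\{-1,1\}$ and $f(x)=-x^2$ the maximum is $-1$. A single cut covering $X$ also covers $0$, so by Lemma 3.1 its value is at least $0$.

*The inequality $r_h\le0$.* For $X=\mathbb R$, $f(x)=x$ and $h(x)=x^3$, the equations $r_h=0$ and $\alpha_f+3\alpha_hu^2=0$ force $\alpha_f=0$. So the original $D_3$ and $D_4$ are infeasible.

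*Closedness.* For $X=\{0\}\cup(1,2]$, $f(x)=x$ and $g(x)=1-x$ the maximum is $0$. Cuts covering $X$ also cover the point $1$, so every dual value is at least $1$.

*Compactness.* For $X=\{x\in\mathbb R^2:x_2\le0\}\cup\{(0,1)\}$ and $f(x)=x_2-e^{-x_1}$ the maximum is attained at $(0,1)$. For every cut the first coordinate of $G(w)$ is positive. So finitely many cuts cannot cover all the points $(t,0)$, and $Z_j^\infty=\emptyset$.

*The facet number.* Let $X$ be the unit circle and $f(x)=-\|x\|^2$. Then $(Q)$ holds at every point of $X$. However $(MP)$ fails, since $-2x^T(y-x)=\|y-x\|^2$ for $x,y\in X$. So $\kappa(X)<\infty$ cannot be dropped from Theorem 2.1 ii).

*The assumption on $f$ for $j=4$.* On $\mathbb R$ let $a(t)=-(t^-)^2$, $b(t)=2\sin^2(\pi t^+)$ and $f=(a+b,a-b)$, with $C=\mathbb R^2_+$. If $f(y)\in f(x)+\mathrm{Int}(C)$, then $a(y)>a(x)$, so $x<0$ and $y>x$. Hence $(GC_4)$ holds. On $X=\{-1,1/2\}$ the point $-1$ is $C$-maximal, while $f(0)=f(1)\in f(-1)+\mathrm{Int}(C)$. Every half-line containing $1/2$ contains $0$ or $1$. So no family of cuts at $f(-1)$ with the property of Lemma 3.1 i) can cover $X$.

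Two limitations remain. For merely quasiconcave constraints we have proved only the sufficiency of $(MP)$, and we do not know whether the factor $n+1$ in Theorem 3.3 ii) is needed. Also, checking that given cuts cover $X$ amounts to showing that a linear system has no solution in $X$, which may be computationally hard.

## Appendix - Generalized Concave Functions

A differentiable function $\phi:A\to\mathbb R$ is *quasiconcave* if its upper level sets are convex. Equivalently, $\phi(x)\ge\phi(u)$ implies $\nabla\phi(u)^T(x-u)\ge0$. It is *pseudoconcave* if $\phi(x)>\phi(u)$ implies $\nabla\phi(u)^T(x-u)>0$. Concave functions are pseudoconcave, and pseudoconcave functions are quasiconcave (see Mangasarian (1969)).

**Definition A.1** Let $F$ be a differentiable vector function on $A$, and let $K$ be a closed convex solid cone. Then $F$ is:

- *$K$-concave* if $\beta^TF$ is concave for all $\beta\in K^+$;
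- *polarly $K$-quasiconcave* if $\beta^TF$ is quasiconcave for all $\beta\in K^+$;
- *polarly quasiaffine* if $\beta^TF$ is quasiconcave for all $\beta$;
- *$(\mathrm{Int}(K),\mathrm{Int}(K))$-pseudoconcave* if $F(x)\in F(u)+\mathrm{Int}(K)$ implies $J_F(u)(x-u)\in\mathrm{Int}(K)$.

**Lemma A.1** *Let $\phi$ be differentiable and quasiconcave, with $\phi(x)\ge\phi(u)$ and $\nabla\phi(u)^T(x-u)=0$.*

*i) If $\nabla\phi(u)\ne0$, then $\phi(x)=\phi(u)$.*

*ii) If $\phi$ is pseudoconcave, then $\phi(x)=\phi(u)$ and $\nabla\phi(u)=t\nabla\phi(x)$ for some $t>0$.*

*Proof.* Put $q=\nabla\phi(u)$, and suppose first that $q\ne0$. Quasiconcavity gives $\phi(y)<\phi(u)$ whenever $q^T(y-u)<0$. By continuity, $\phi\le\phi(u)$ on $\{y\in A:q^T(y-u)\le0\}$. This proves i).

It also shows that $x$ maximizes $\phi$ on that set, so $\nabla\phi(x)=\lambda q$ with $\lambda\ge0$. Since $q\ne0$, neither $u$ nor $x$ is a global maximizer. If $\phi$ is pseudoconcave, this gives $\lambda>0$.

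Finally, let $q=0$ and let $\phi$ be pseudoconcave. Then $u$ is a global maximizer, hence so is $x$, and both gradients vanish. ∎

## Notes

1. Cambini and Carosi take $f,g$ Gâteaux differentiable and $h$ continuously differentiable. Under $(GC_j^*)$ nothing is lost here, since Gâteaux and Fréchet differentiability coincide for quasiconcave functions (see Crouzeix (2005)). Corollary 3.3 i) uses only Gâteaux derivatives.
2. For $C=\mathbb R^s_+$ and $c=(1,\dots,1)$ one can take for $E$ the coordinate vectors. Then $(GC_4^*)$ asks that each $f_i$ be pseudoconcave. The choice $E=B_C$ gives polar $C$-pseudoconcavity.
3. By the Łojasiewicz inequality, (3.2) holds with some $\tau$ for every $z\in Z_P$ when $X$ is compact and $X,C,V,f,g,h$ are semialgebraic.
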